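# `Capacitated` p-`Median` without Overload: Constant-Factor Cost with $(3/2+\varepsilon)p$ Medians in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In `Capacitated` p-`Median`, clients with unequal, unsplittable demands are assigned to $p$ medians of a common capacity $Q$. Feasibility alone is NP-hard, so an efficient algorithm that never overloads a median must be allowed extra medians. We determine how many are needed to stay within a constant factor of the optimal cost, for metric distances and arbitrary non-negative client weights. For every fixed $\varepsilon>0$, a deterministic polynomial algorithm achieves this with at most $(3/2+\varepsilon)p$ medians, and its cost factor depends only on $\varepsilon$. The coefficient $3/2$ is optimal unless P = NP. If $Q$ is polynomially bounded, or if all demands exceed a fixed fraction of $Q$, then $(1+\varepsilon)p$ medians suffice. For guarantees measured against the classical Column Generation (CG) bound, we show that the corresponding threshold is exactly 2. We pass it by rounding a stronger CG model, whose columns describe all the clusters of a small region. A Dual Feasible Function (DFF) with a knapsack surcharge makes the pricing polynomial.

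**Keywords:** p-Median, Unsplittable Demands, Column Generation, Dual Feasible Functions, Approximation Algorithms

## 1. Introduction

`Capacitated` p-`Median` combines a location problem with a packing problem, and Column Generation (CG) is a standard way to bound it [17]. Porumbel and Goncalves [18] showed that Dual Feasible Functions (DFFs), a tool from packing, remain useful here even though the columns carry distance costs. They assess their bounds experimentally against the CG bound, which is within 1% of the best known solutions on their instances. Their work raises a worst-case question: how much of the theory of `Bin-Packing` survives when the bins must also be close to their items?

For `Bin-Packing`, the best polynomial ratio on the number of bins is $3/2$ unless P = NP. The ratio drops to $1+\varepsilon$ when the optimum is large [10], and hence also when the capacity is polynomially bounded. We ask for the same ratios together with a guarantee on distances. Let $\mathrm{OPT}$ be the optimal cost with $p$ medians. We seek a solution satisfying

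$$\text{every load}\le Q,\qquad \text{number of medians}\le \theta p,\qquad \text{cost}\le \text{constant}\cdot \mathrm{OPT}. \tag{$\star$}$$

Earlier guarantees mostly concern unit or splittable demands, which involve no packing. In that setting, Aardal et al. [1] use about $2p$ medians, and Li [14, 15] reaches $(1+\varepsilon)p$; see also [6] for low dimensions. Alternatively, one can keep $p$ medians and overload them by a factor $1+\varepsilon$ [4, 9, 8].

For unsplittable demands, the guarantees known to us overload the medians. Charikar et al. [5] do so by a constant factor. For facility location with no bound on the number of facilities, Bateni and Hajiaghayi [2] obtain a logarithmic cost factor with overload $1+\varepsilon$. Behsaz et al. [3] obtain a constant cost factor with overload $3/2$ or $4/3$. Without overload, $\theta=3$ follows by packing each cluster of an uncapacitated solution separately. We know of no better published value.

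We determine the threshold for $\theta$ in $(\star)$, assuming metric distances and a common capacity. The client weights are arbitrary, so the results cover both the plain sum of distances used in [17, 18] and the demand-weighted sum. In the table, $\varepsilon$ and $k$ are fixed, all algorithms are polynomial, and the cost factors depend only on $\varepsilon$.

| Setting | Medians that suffice | Obstruction (Proposition 2) |
|---|---|---|
| Arbitrary demands | $(3/2+\varepsilon)p$ (Theorem 3) | fewer than $3p/2$ is NP-hard |
| $Q$ polynomially bounded, or all demands above $Q/k$ | $(1+\varepsilon)p$ (Theorem 2) | $p$ is NP-hard (for $k\ge4$) |
| Cost compared with the CG bound | $(2+\varepsilon)p$ (Proposition 1) | $2p-3$ can be too few |

Two ideas come from Li [15]: describing small sets of locations by local configurations, and grouping locations in Kruskal's order. With unsplittable demands, however, spare capacity cannot be pooled and redistributed by a flow. Our main step is a rounding theorem that replaces that flow. It rests on a partition in which every client is close to at most one part that is too wide for it to cross.

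Section 2 defines the problem and analyses the classical CG bound. Section 3 presents the regional model, the rounding theorem and the $(1+\varepsilon)p$ result. Section 4 treats arbitrary demands, and Section 5 concludes. Appendix A covers three variants of the model.

## 2. The Classical CG Bound for `Capacitated` p-`Median`

### 2.1. Problem Definition and Set-Covering Model

The clients form a set $V=[1..n]$. The rational distances $d(i,j)\ge0$ are symmetric, satisfy the triangle inequality and have $d(i,i)=0$. Distinct clients may be at distance zero. Client $i$ has an integer demand $q_i\in[0,Q]$ and a rational weight $w_i\ge0$. Its *size* is $s_i=q_i/Q$. We write $s(\cdot)$ and $w(\cdot)$ for the total size and weight of a set.

A *cluster* $b$ is a possibly empty set of clients together with a median $m_b\in V$. It costs $c(b)=\sum_{i\in b}w_i\,d(i,m_b)$, and it is *feasible* if $s(b)\le1$. A *solution* is a partition of $V$ into feasible clusters. As in the extended formulation of [18], several clusters may have their medians at the same vertex. We assume that a solution with at most $p\le n$ clusters exists, and $\mathrm{OPT}$ denotes the least cost of such a solution.

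The CG bound has one variable for each feasible cluster:

$$LB_{\rm CG}=\min\Big\{\sum_b c(b)x_b:\ \sum_{b\ni i}x_b\ge1\ \ \forall i\in V,\quad \sum_b x_b\le p,\quad \mathbf x\ge \mathbf 0\Big\}. \tag{2.1}$$

Throughout, $\varepsilon\in(0,1/2]$, and $t\ge3$ is an integer that will be set to $\lceil c_0/\varepsilon\rceil$ for a large absolute constant $c_0$. The notation $O(\cdot)$ hides only absolute constants. We use two elementary facts.

**Packing.** First Fit splits any set $S$ into $h$ feasible clusters, any two of which have total size above 1. Therefore

$$h\le1\quad\text{or}\quad h<2s(S). \tag{2.2}$$

**Selection.** By Markov's inequality, two non-negative random variables $X,Y$ have a common outcome with

$$X\le(1+1/t)\,\mathbb E X\quad\text{and}\quad Y\le(t+1)\,\mathbb EY. \tag{2.3}$$

### 2.2. An Introductory Guarantee

We first show how far standard tools go. The proof combines filtering [16, 5] with the rounding of Shmoys and Tardos [19].

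**Proposition 1.** *A solution with at most $(2+\varepsilon)p$ clusters and cost $O(\varepsilon^{-2})\,LB_{\rm CG}$ can be found in polynomial time.*

*Proof.* Minimize $\sum_{i,m}w_i\,d(i,m)z_{im}$ subject to

$$\sum_m z_{im}=1,\qquad 0\le z_{im}\le y_m,\qquad \sum_i s_iz_{im}\le y_m,\qquad \sum_m y_m\le p.$$

A solution of (2.1) gives a solution of this program by summing over the clusters of each median and trimming any excess coverage. Hence the minimum is at most $LB_{\rm CG}$.

Put $\bar d_i=\sum_m d(i,m)z_{im}$. Scan the clients by increasing $\bar d_i$, and make $i$ a representative unless an earlier representative is within $2t\bar d_i$ of it. Move the $y$- and $z$-values of each $m$ to its nearest representative $r(m)$. Since $d(i,r(m))\le2d(i,m)+2t\bar d_i$, the cost becomes at most $(2t+2)LB_{\rm CG}$. A representative $r$ receives every $m$ within $t\bar d_r$ of it, so its total $y$-value $Y_r$ is at least $1-1/t$.

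At each $r$, lay the fractions of its clients along $[0,\infty)$ by non-increasing size. Let $g(\xi)$ be the size of the client at position $\xi$, with $g=0$ past the end. Cutting at the integers defines a fractional matching between clients and unit intervals. Write it as a convex combination of polynomially many integral matchings. Each of these covers all clients and all completely filled intervals.

The interval $[k,k+1)$ then receives a size between $g(k+1)$ and $g(k)$. Hence the total size $S_r$ received by $r$ varies by at most 1 over the outcomes. Its mean is at most $Y_r$. Pack the clients at $r$ by First Fit and apply (2.2):

- if $S_r\ge1/2$ in every outcome, at most $2S_r$ clusters are used;
- otherwise $S_r<3/2$ in every outcome, and at most two clusters are used.

In both cases the expected number is at most $2Y_r/(1-1/t)$. Sum over $r$ and apply (2.3). □

### 2.3. Limits on the Number of Medians

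The following obstructions are standard. The instance in (c) is the one used for the compact LP in [14]. All three hold with $w_i=1$.

**Proposition 2.**

*(a) Unless P = NP, no polynomial algorithm with a finite cost factor always uses fewer than $3p/2$ clusters, even if $p$ is required to exceed a given constant.*

*(b) Finding a solution with at most $p$ clusters is NP-hard, even if $Q$ is polynomially bounded and all $q_i>Q/4$.*

*(c) For every $p\ge3$, there is a feasible instance with $LB_{\rm CG}=0$ in which every zero-cost solution has at least $2p-2$ clusters.*

*Proof.* (a) Take an instance of `Partition` [11] with total $2Q$. Put one copy at each of $r$ locations at mutual distance 1, and let $p=2r$. If the answer is yes, then $\mathrm{OPT}=0$ and the algorithm returns a zero-cost solution with fewer than $3r$ clusters. If the answer is no, such a solution does not exist.

(b) Put an instance of `3-Partition` [11] at a single location.

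(c) Let $Q=p-1$. Take $Q$ locations at mutual distance 1, each with $Q+1$ clients of demand 1. At each location, give value $1/Q$ to each of the $Q+1$ subsets of $Q$ clients. This is feasible in (2.1) and costs zero. An integral zero-cost solution needs two clusters per location. □

## 3. A Regional CG Model

### 3.1. Sites, Regions and Plans

We first restrict the medians to few *sites*, each hosting few clusters. A site is a copy of a vertex, and one vertex may have several copies.

**Lemma 1.** *One can compute in polynomial time a set $Z$ of at most $3p$ sites with the following property. There is a solution $\mathcal S^*$ with medians in $Z$ that has at most $t+1$ clusters per site, at most $(1+1/t)p$ clusters in total, and cost at most $9\,\mathrm{OPT}$.*

*Proof.* Weighted metric p-`Median` without capacities has a polynomial $6\frac23$-approximation [5]. It gives at most $p$ clusters of total cost at most $7\,\mathrm{OPT}$. Split each of them by First Fit. By (2.2) and $s(V)\le p$, this produces at most $3p$ feasible clusters $H_v$. Create a site $v$ at the median of each $H_v$.

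Now consider the clusters of an optimal solution one by one. Move each to the site nearest to its median among the sites that have received fewer than $t$ clusters. If no such site remains, discard the cluster. Call a site *full* if it ends with $t$ clusters; there are at most $p/t$ full sites. For each full $v$, withdraw the clients of $H_v$ from their clusters and open $H_v$ as a new cluster at $v$. Every client is served, because a cluster is discarded only when all sites are full.

Suppose that $i\in H_v$, that $v$ is not full, and that the cluster of $i$ moved from $m$ to $u$. Then $d(m,u)\le d(m,v)$, so $d(i,u)\le2d(i,m)+d(i,v)$. Clients of a full site $v$ travel only $d(i,v)$. The total cost is at most $2\,\mathrm{OPT}+7\,\mathrm{OPT}$. □

The next lemma provides the geometric property behind the rounding: two parts can be close to each other only if one of them is narrow.

**Lemma 2.** *Given an integer $L\ge2$, any set of sites can be partitioned in polynomial time into parts of fewer than $2L$ sites, at most one of which has fewer than $L$ sites, so that any two distinct parts satisfy*

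$$\min(\operatorname{diam}C,\operatorname{diam}C')\le 2L\,d(C,C').$$

*Proof.* Start from singletons, all *open*. While at least two open parts remain, merge two open parts at minimum distance. If their union has at least $L$ sites, *close* it and exclude it from all later steps. The size bounds follow, and the successive merge distances never decrease.

Of two final parts $C,C'$, at least one is closed. Let $C$ be the one closed first, by a merge at distance $\lambda$. It is connected by fewer than $2L$ links of length at most $\lambda$, so $\operatorname{diam}C\le2L\lambda$. At the time of that merge, all sites of $C'$ lay in other open parts. Hence $d(C,C')\ge\lambda$. □

Put $L_j=t^{5j}$ for $j\in[1..t+1]$, and let $M=2L_{t+1}$. Apply Lemma 2 to $Z$ with $L=L_{t+1}$. This gives a partition $\mathcal P_{t+1}$, whose parts we call *regions*. For $j=t,\dots,1$, obtain $\mathcal P_j$ by applying the lemma with $L=L_j$ inside each part of $\mathcal P_{j+1}$.

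Two distinct parts of $\mathcal P_j$ lie inside two distinct parts produced by a single application of the lemma. Therefore

$$\min(\operatorname{diam}C,\operatorname{diam}C')\le M\,d(C,C')\qquad\text{for all distinct } C,C'\in\mathcal P_j. \tag{3.1}$$

If there are at least two regions, then $|Z|\ge L_{t+1}$, and so

$$|\mathcal P_j|\le1+\sum_{l\ge j}|Z|/L_l\le 3|Z|/L_j. \tag{3.2}$$

A *plan* $P$ for a region $C$ is a family of pairwise disjoint clusters with medians in $C$, at most $t+1$ per site. It thus has at most $K=(t+1)M$ clusters, and its clients may come from anywhere in $V$. With Section 4 in mind, we allow the clusters of a plan to have size up to 2. We also attach three quantities to each of them:

- a *surcharge* $\pi_b\ge0$, so that the plan costs $c(P)=\sum_{b\in P}(c(b)+\pi_b)$;
- the total size $s^+(b)$ of its *big* clients, meaning those with $s_i>1/3$;
- the distance $\rho_b$ from $m_b$ to the nearest site that either lies outside $C$ or hosts another cluster of $P$, with $\rho_b=\infty$ if there is none.

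Given a family $\Pi_C$ of plans for each region $C$, the *regional CG model* is

$$\begin{array}{lll}
&\min\ \sum_P c(P)\,x_P\\
\mathbf y:&\sum_{P\text{ serving }i}x_P=1&\forall i\in V\\
\boldsymbol\nu:&\sum_{P\in\Pi_C}x_P=1&\forall C\in\mathcal P_{t+1}\\
\mu:&\sum_P|P|\,x_P\le(1+1/t)p\\
&\mathbf x\ge\mathbf 0.
\end{array}\tag{3.3}$$

### 3.2. Rounding a Fractional Solution

We need the Shapley–Folkman lemma [20] in the following form.

**Lemma 3.** *Consider finitely many blocks, each with an explicit probability distribution over rational vectors of dimension $h$. In polynomial time, one can change the distributions, without enlarging their supports or changing the sum of their means, so that all but at most $h$ blocks are deterministic.*

*Proof.* The requirements form a linear system in non-negative variables, with one equation per block and $h$ further equations. A basic feasible solution has at most as many positive variables as there are equations. Every block has at least one positive variable. □

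**Theorem 1.** *From an explicitly listed feasible solution of (3.3) of value $\gamma$, one can compute in polynomial time a partition of $V$ into at most $p+O(p/t)$ clusters. Each of them is either a feasible* extra *cluster, or is* derived *from a cluster of a plan in the support, called its* template. *Moreover:*

*(i) a cluster $b'$ with template $b$ has median $m_b$ and satisfies $s(b')\le s(b)$ and $s^+(b')\le s^+(b)$;*

*(ii) if $\rho_b<\infty$, then some output cluster other than $b'$ has its median within $(M+1)\rho_b$ of $m_b$;*

*(iii) the cost of the output plus the surcharges of the templates is $O(tM)\,\gamma$.*

*Proof.* View the given solution as a random plan for each region. If there is only one region, every plan in the support serves all clients, and (2.3) selects a suitable one. From now on there are at least two regions, so (3.2) holds.

Let $x_{iv}$ be the probability that $i$ is served at site $v$, so that $\sum_vx_{iv}=1$. Define

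$$\bar d_i=\sum_v x_{iv}\,d(i,v),\qquad R_i=t\,\bar d_i.$$

Then $\sum_iw_i\bar d_i\le\gamma$. The sites farther than $R_i$ from $i$ carry less than a fraction $1/t$ of $i$.

**Step 1: choosing a level.** Let $C_j(v)$ be the part of $\mathcal P_j$ containing $v$. Call a pair $(i,v)$ *critical* at level $j\in[1..t]$ if

$$\operatorname{diam}C_j(v)\le2MR_i<\operatorname{diam}C_{j+1}(v).$$

The partitions are nested, so a pair is critical at one level at most. As in the shifting technique [13], fix a level $j$ at which the critical pairs satisfy $\sum s_ix_{iv}\le s(V)/t\le p/t$. Call the parts of $\mathcal P_j$ *cells* and those of $\mathcal P_{j+1}$ *districts*. Choose one site in each cell as its *depot*.

**Step 2: classifying the pairs.** A *home* of client $i$ is a cell of diameter above $2MR_i$ that has a site within $R_i$ of $i$. Two homes of $i$ would be within $2R_i$ of each other, contradicting (3.1). So each client has at most one home. A pair $(i,v)$ is:

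- *local* if $v$ lies in the home of $i$;
- *pooled* if $d(i,v)\le R_i$ and the district of $v$ has diameter at most $2MR_i$;
- *dropped* otherwise.

A pooled pair is never local. A dropped pair is either critical or has $d(i,v)>R_i$. Hence

$$\sum_{(i,v)\text{ dropped}}s_i\,x_{iv}\le2p/t. \tag{3.4}$$

Let $\delta_i$ be the distance from $i$ to its nearest depot. We claim that every non-local pair satisfies

$$\delta_i\le(2M+1)\,r,\qquad\text{where } r=\max(R_i,d(i,v)). \tag{3.5}$$

If $i$ has no home, take any site within $R_i$ of $i$. Its cell has diameter at most $2MR_i$, which proves (3.5). If $i$ has a home, then this home and the cell of $v$ are distinct cells within $r$ of $i$. By (3.1), one of them has diameter at most $2Mr$, and (3.5) follows again.

Define $e_i=w_i\big((2M+1)R_i+\delta_i\big)$. This bounds the cost of serving $i$ at its nearest depot. It also bounds the cost of serving $i$ *anywhere* in a district where $i$ has a pooled pair. Let $o_i$ be the sum of $x_{iv}$ over the non-local pairs of $i$. By (3.5),

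$$\sum_i o_ie_i\le(2M+1)(2t+1)\,\gamma. \tag{3.6}$$

**Step 3: a short description of each district.** Call $i$ *large* if $s_i>1/t$, and *small* otherwise. Its *amount* is $\alpha_i=1$ if it is large and $\alpha_i=s_i$ if it is small. In both cases $\alpha_i\le ts_i$.

For a district $D$, let $u_{iD}$ be the sum of $x_{iv}$ over the pooled pairs with $v\in D$. Let $U_D=\sum_{i\text{ large}}u_{iD}$, so that $\sum_DU_D\le tp$. Sort the large clients by non-increasing size.

We now apply linear grouping [10] separately for each $D$. Cut the sorted list into consecutive *classes*, ending a class as soon as its values $u_{iD}$ sum to at least $U_D/t^2$. If $U_D=0$, use a single class. This gives at most $t^2+1$ classes, each with sum at most $U_D/t^2+1$. The small clients form one more class.

**Step 4: choosing one plan per cell.** Each cell will choose a plan of its region from the support, and retain only the clusters whose medians lie in the cell. Different cells may choose different plans. The retained clusters are the templates. Any such choice determines the following.

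- A client is *kept* if it occurs in a cluster retained by its home. Otherwise it is *free*. In particular, clients without a home are free.
- An occurrence of $i$ in a retained cluster at $v$, with $(i,v)$ pooled, is a *slot* of amount $\alpha_i$ in the district of $v$.
- A free client $i$ sends the fraction $u_{iD}/o_i$ of itself as a *request* to each district $D$, and sends the remaining fraction to its nearest depot.

The clusters of a plan are disjoint. So if each cell draws its plan from the distribution of its region, client $i$ is free with probability exactly $o_i$. In particular, $o_i>0$ whenever $i$ can be free.

We record the following coordinates. Their means under this random choice come from (3.3), (3.4) and (3.6).

| Coordinate | Mean |
|---|---|
| Amount of slots of class $\Gamma$ in $D$ | $\sum_{i\in\Gamma}\alpha_iu_{iD}$ |
| Amount of requests of class $\Gamma$ to $D$ | $\sum_{i\in\Gamma}\alpha_iu_{iD}$ |
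| Number of retained clusters | at most $(1+1/t)p$ |
| Total size sent to depots | at most $2p/t$ |
| *Charge*: retained surcharges, plus the cost of the kept clients, plus $e_i$ for each free $i$ | $O(tM)\gamma$ |

This vector is the sum of one term per cell and a constant term for the clients without a home. By (3.2), its dimension is $h=O(t^2p/L_{j+1})$. Apply Lemma 3 with the cells as blocks. In each of the at most $h$ cells that remain random, choose the plan of least charge in its new support. The total charge does not increase.

To bound the change in the other coordinates, note that a cell retains $O(tL_j)$ clusters, whose clients have total amount $O(t^2L_j)$. Replacing one plan by another changes the status only of clients in the old or new retained clusters. Apart from the charge, it therefore changes the vector by $O(t^2L_j)$ in $\ell_1$-norm. Over the $h$ cells, the change is

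$$O(h\,t^2L_j)=O(t^4p\,L_j/L_{j+1})=O(p/t).$$

The plans are now fixed. Apply Lemma 3 again, with the free clients as blocks and their destinations as outcomes. Send the at most $h$ clients that remain fractional to their depots. This leaves the charge unchanged, and changes the other coordinates by $O(h)=O(p/t)$ in total.

Each free client now has a single destination. Let $\Delta_D$ be the total absolute deviation of the slot and request coordinates of $D$ from their means. We have $\sum_D\Delta_D=O(p/t)$. There are at most $p+O(p/t)$ retained clusters, and a total size $O(p/t)$ has been sent to depots.

**Step 5: filling the slots.** In each retained cluster, leave only the occurrences that form local pairs. This serves every kept client exactly once. Then treat each district $D$ as follows.

*(a) Large requests.* The request of $i$ may take the slot of any client that is not after $i$ in the sorted list. Compute a maximum matching. By Hall's theorem, the number of unmatched requests equals the largest excess of requests over slots in a prefix of the list. A prefix consists of whole classes and part of one more class, and requests and slots have equal means in each class. So the excess is at most $U_D/t^2+1+\Delta_D$. Send the unmatched clients to their depots. Over all districts there are $O(p/t)$ of them.

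*(b) Small requests.* The *room* of a retained cluster is the total size of its small slots. Go through the retained clusters of $D$. In each, insert small requests until one no longer fits in the room. Send that client to its depot and move to the next cluster. Every cluster left in this way disposes of more than its room. Hence any requests remaining after the last cluster have total size at most $\Delta_D$; send these to their depots too. Each cluster rejects at most one client, of size at most $1/t$. The total size sent away over all districts is again $O(p/t)$.

Finally, pack the clients at each depot by First Fit, opening at least one cluster there, possibly empty. These are the extra clusters. By (2.2) and (3.2), their number is at most $|\mathcal P_j|+O(p/t)=O(p/t)$.

**Step 6: verifying the claims.** Each large slot receives at most one client, whose size is no greater. Small requests stay within the room, and they are not big because $t\ge3$. This proves (i). Every free client costs at most $e_i$, so the bound on the charge proves (iii).

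For (ii), let $v$ be a site that defines $\rho_b$. If $v$ lies in the cell of $m_b$, it hosts another cluster of the same plan, and that cluster is retained as well. Otherwise, by (3.1), the cell of $m_b$ or the cell of $v$ has diameter at most $M\rho_b$. Its depot is within $(M+1)\rho_b$ of $m_b$ and hosts an extra cluster. □

### 3.3. Exact Pricing and $(1+\varepsilon)p$ Medians

Program (3.3) has polynomially many rows. Its pricing sub-problem for a region $C$ is

$$\min\Big\{c(P)+\mu|P|-\sum_{i\text{ served by }P}y_i-\nu_C:\ P\in\Pi_C\Big\}. \tag{3.7}$$

By the equivalence of separation and optimization [12], a polynomial algorithm for (3.7) yields, in polynomial time, an optimal solution of (3.3) with polynomial support.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$. For a feasible metric instance with common capacity $Q$, one can deterministically find a solution with at most $(1+\varepsilon)p$ clusters and cost at most $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))\,\mathrm{OPT}$. The running time is polynomial in the input length and in $Q$. If all $q_i>Q/k$ for a fixed $k$, it is polynomial in the input length alone.*

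*Proof.* Let $\Pi_C$ consist of all plans whose clusters are feasible, with zero surcharges. The restrictions of $\mathcal S^*$ to the regions show that (3.3) has value at most $9\,\mathrm{OPT}$.

To solve (3.7), enumerate the number of clusters at each site of $C$. The number of choices depends only on $t$. Then process the clients in turn by dynamic programming, either skipping each one or assigning it to a cluster. The state is the vector of loads, which takes at most $(Q+1)^K$ values. If all $q_i>Q/k$, each cluster has fewer than $k$ clients, so the $n^{O(kK)}$ plans can be listed instead.

Apply Theorem 1. By (i), all output clusters are feasible. Their number is at most $p+O(p/t)\le(1+\varepsilon)p$. Their cost is $O(tM)\,\mathrm{OPT}$, where $M=\exp(O(t\log t))$. □

## 4. DFF-based Pricing and $(3/2+\varepsilon)p$ Medians

For unrestricted $Q$, the exact pricing above is NP-hard. Recall that $f$ is a DFF if $\sum_i x_i\le1$ implies $\sum_if(x_i)\le1$. We relax the capacity constraint with the staircase DFF

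$$f(x)=\lfloor6nx\rfloor/(6n).$$

This leaves only polynomially many loads to distinguish. However, it can hide a tiny overload at an isolated median, and such an overload may be very expensive to remove. The surcharge makes each plan pay for this removal in advance.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$. For a feasible metric instance with common capacity $Q$ and arbitrary demands and weights, one can find in deterministic polynomial time a solution with at most $(3/2+\varepsilon)p$ clusters, none of them overloaded, and cost at most $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))\,\mathrm{OPT}$.*

*Proof.* If $s(V)\le1$, the capacity plays no role and [5] applies. So assume $s(V)>1$.

**The relaxed plans.** Let $\Pi_C$ consist of the plans in which every cluster $b$ satisfies

$$\sum_{i\in b}f(s_i)\le1,\qquad s^+(b)\le1,\qquad \rho_b<\infty. \tag{4.1}$$

Since $x\le f(x)+1/(6n)$, such a cluster has size at most $7/6$. Define

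$$N_b=\{i\in V:\ s_i\le1/3,\ \ d(i,m_b)<\rho_b/2\}.$$

This set may contain clients that are not in $b$. Consider the minimum knapsack problem

$$\min\{\,w(E):\ E\subseteq N_b,\ \ s(N_b\setminus E)\le1-s^+(b)\,\}. \tag{4.2}$$

It is feasible by (4.1), and it has a deterministic polynomial 2-approximation [7]. Let $E_b$ be the set returned, and put $\pi_b=\rho_b\,w(E_b)$. This surcharge depends only on $m_b$, $\rho_b$ and $s^+(b)$.

**The pricing is polynomial.** Enumerate the number of clusters at each site of the region, which fixes every $\rho_b$. Then enumerate the at most two big clients of each cluster, which fixes every surcharge. There are $n^{O(K)}$ choices. For each valid choice, assign the remaining clients by dynamic programming over the at most $(6n+1)^K$ vectors of $f$-loads. This solves (3.7) exactly.

**The value of (3.3) is at most $45\,\mathrm{OPT}$.** The solution $\mathcal S^*$ has at least two clusters, and $f$ is a DFF. Hence its restrictions to the regions satisfy (4.1).

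For a cluster $b$ of $\mathcal S^*$, the median of every other cluster is at least $\rho_b$ away from $m_b$. It follows that the sets $N_b$ are pairwise disjoint. It also follows that each client of $N_b\setminus b$ travels more than $\rho_b/2$ in $\mathcal S^*$. Since $b$ is feasible, $E=N_b\setminus b$ is feasible in (4.2). Therefore

$$\sum_b\pi_b\le2\sum_b\rho_b\,w(N_b\setminus b)\le4\sum_b c(b)\le36\,\mathrm{OPT}.$$

Adding the cost of $\mathcal S^*$ gives the claim.

Now solve (3.3) and apply Theorem 1. We obtain at most $p+O(p/t)$ clusters, whose costs and surcharges total $O(tM)\,\mathrm{OPT}$. If none of them is overloaded, we are done. Otherwise there are at least two clusters, by (ii), and we repair them as follows.

**Each overload can be removed as a parcel of size at most $1/3$.** An overloaded cluster $b'$ has a template $b$, and its overload is at most $1/6$ by (i). Call a client of $b'$ *movable* if it is not big and does not lie in $N_b\setminus E_b$. The other clients of $b'$ have total size at most

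$$s^+(b')+s(N_b\setminus E_b)\le s^+(b)+s(N_b\setminus E_b)\le1.$$

So removing movable clients is enough to restore feasibility.

If some movable client has size at least $1/6$, it forms the parcel by itself. Otherwise, remove movable clients one at a time until $b'$ becomes feasible. In both cases the parcel $T_{b'}$ has size at most $1/3$. A movable client either belongs to $E_b$ or is at least $\rho_b/2$ away from $m_b$. Writing $c(b')$ for the cost before the removal, we get

$$\rho_b\,w(T_{b'})\le\pi_b+2c(b'). \tag{4.3}$$

**The parcels need at most half as many clusters again.** For each output cluster $a$, let $\sigma(a)$ be another output cluster whose median is nearest to $m_a$, and let $\lambda_a$ be the distance between the two medians. Scan the clusters by increasing $\lambda_a$. Make $a$ a *leader* if the pair $\{a,\sigma(a)\}$ is disjoint from the pairs of all earlier leaders. The pair of each leader $a$ starts a *team*, located at the median of $\sigma(a)$.

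If a cluster $a'$ lies in no leader's pair, then $\sigma(a')\in\{a,\sigma(a)\}$ for some leader $a$ with $\lambda_a\le\lambda_{a'}$. Add $a'$ to the team of $a$. Now every team has at least two members, and the median of every cluster $a'$ is within $2\lambda_{a'}$ of the location of its team.

For a team of $g$ members, open $\lceil g/3\rceil$ new clusters at its location, and put at most three parcels in each. All clusters are now feasible. Since $\lceil g/3\rceil\le g/2$ for $g\ge2$, their total number is at most

$$\tfrac32\big(p+O(p/t)\big)\le(3/2+\varepsilon)p.$$

By (ii), the parcel $T_{b'}$ moves a distance of at most $2(M+1)\rho_b$. By (4.3), this increases the cost by at most $2(M+1)(\pi_b+2c(b'))$. Summing over all parcels and using (iii), the final cost is $O(tM^2)\,\mathrm{OPT}$. □

## 5. Conclusions

For metric `Capacitated` p-`Median` with a common capacity, requiring a constant cost factor does not change the thresholds known from `Bin-Packing`. Unless P = NP, the threshold on the number of medians is $3/2$ for arbitrary demands. It is 1 when the capacity is polynomially bounded or all demands exceed a fixed fraction of it. Guarantees based on the classical CG bound stop at 2.

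The results are theoretical. The cost factors of Theorems 2 and 3 and the exponents of their running times grow exponentially with $\varepsilon^{-1}\log\varepsilon^{-1}$, and we report no experiments. We leave open whether the cost factor can be polynomial in $1/\varepsilon$, whether exactly $\lfloor3p/2\rfloor$ medians suffice, and what happens with unequal capacities.

## Appendix A. `Capacitated` p-`Median` with Median Restrictions or Fixed Costs

Theorems 2 and 3 extend to each of the following variants, taken separately. The bounds on the number of medians are unchanged, and the cost factors change by at most an absolute constant factor.

**(a) Each median must belong to its own cluster**, as in [17]. Discard the empty clusters, and replace each remaining median by the client of its cluster that is nearest to it. Every distance at most doubles, and the new medians are distinct vertices. The optimum of this variant is at least $\mathrm{OPT}$.

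**(b) Medians are restricted to a set $W\subseteq V$, with several allowed per vertex.** Move each median $m$ to its nearest vertex of $W$. A client $i$ of that cluster then travels at most $2d(i,m)+d(i,W)$. Both $\mathrm{OPT}$ and $\sum_iw_i\,d(i,W)$ are lower bounds on the optimum of this variant.

**(c) Each of the at most $p$ clusters has a fixed cost $F\ge0$.** Run the algorithm for every $p'\le p$, and return the cheapest solution found that respects the bound on the number of medians. Consider the run in which $p'$ is the number of clusters of an optimal solution. Its fixed costs are within a factor $3/2+\varepsilon$ of those of that solution (or $1+\varepsilon$ for Theorem 2), and its distance costs are within the stated constant factor.
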